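# Exact limit and convergence depth of the loss variance in noisy parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the loss function is the standard test for barren plateaus. For local 2-designs interleaved with an arbitrary channel, Crognaletti, Grossi and Bassi expressed its deep-circuit value through the irreducible blocks and Perron vectors of an exponentially large matrix, with an unspecified convergence rate. We determine the blocks and the Perron vectors for every channel, and the convergence depth up to a factor polynomial in the number $n$ of qubits. All three are read from a weighted graph with one vertex per subsystem. The channel factorizes exactly into a unitary part, which permutes clusters of subsystems, and a part that forgets its input. The variance approaches an explicit periodic sequence with error at most $8e^{-c\eta_*L/n^7}$, where $L$ is the depth, $\eta_*$ is a bottleneck weight of the graph and $c$ is universal. Conversely, the transfer matrix has not converged before depth of order $1/(n^2\eta_*)$. No locality, unitality or contractivity is assumed. In particular, noise-induced absorption is always the tensor product of the unitary and forgetful limiting cases, and it never occurs for unital noise.

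## I. Introduction

A variational quantum algorithm has a barren plateau when its loss concentrates exponentially in the number of qubits [2]. For deep unitary circuits the variance is given by Lie-algebraic formulas [3, 4]. Noise on every qubit, or strictly contractive noise, erases the input [5–7], although non-unital noise can leave a variance produced by the last layers [7]. Moment operators of Haar-random unitaries followed by noise were studied in Ref. [8], and concentration in particular circuits with both clean and noisy qubits was proved in Ref. [9].

Crognaletti, Grossi and Bassi [1] treated an arbitrary channel placed between layers of local 2-designs. Their main result, Theorem IV.1, writes the deep-circuit variance as a sum over the essential blocks of a non-negative matrix and identifies an *absorption* term in each block. It leaves three questions open.

- The matrix is exponentially large, and its essential blocks are not identified.
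- The Perron vectors are computed only for a unitary followed by single-qubit noise.
- The error is $O(e^{-\beta L})$ for some $\beta>0$, with no control on how $\beta$ or the prefactor depends on the channel or on $n$. The theorem therefore gives no information at polynomial depth.

In this work we answer the first two questions completely and the third up to polynomial factors, using only the action of one layer on single-site operators. Much sharper dependence on $n$ is known for noiseless circuits of Haar-random two-qubit gates [10, 11], and spectral gaps have been studied for fixed two-qubit gates dressed with random single-qubit gates [12]. To our knowledge, no earlier bound covers an arbitrary layer, which may be non-local, correlated, non-unital and noiseless on most sites.

Several ingredients have precedents. Markov chains on Pauli strings are a standard description of second moments [13]. The exceptional role of odd-weight interactions, and the rule for combining supports in Lemma D.3, are due to Bremner *et al.* [14, 15], who classified Hamiltonians under local control. Lemma B.1 uses the positivity behind quantum weight enumerators [16]. Lemma D.2 contains a statement of Friedgut–Kalai–Naor type [17, 18]. Lemma D.5 is a multiscale form of the rounding of approximate representations [19, 20]. Mixing under random Pauli rotations, a simple case of which appears in Appendix D 2, was studied in Ref. [21].

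## II. Motivating examples

We use the model of Ref. [1]. The $n$ qubits are grouped into $M$ subsystems, called *sites*, of dimensions $d_m$, and $d=2^n$. The circuit is

$$\Phi_\theta=\mathcal U_{\theta_{L+1}}\circ\mathcal E\circ\mathcal U_{\theta_L}\circ\cdots\circ\mathcal E\circ\mathcal U_{\theta_1}.$$

Here $\mathcal E$ is any quantum channel. Each $\mathcal U_{\theta_l}$ applies to every site an independent unitary drawn from a 2-design. For a state $\rho$ and a traceless observable $H$, let $\mathbb V^L_{\rho,H}$ be the variance of $\mathrm{Tr}[\Phi_\theta(\rho)H]$.

Two examples with single-qubit sites show what a general result has to capture.

First, let $\mathcal E$ shift the qubits cyclically and depolarize one of them with probability $p$. A single-qubit observable meets the noise once every $n$ layers, so for small $p$ convergence takes depth of order $n/p$. At $p=0$ the variance oscillates forever. Any rate must therefore depend both on $n$ and on a weakest link of the channel.

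Second, let $\mathcal E$ be conjugation by $e^{i\phi ZZZ}$ on three qubits, with $0<\phi<\pi/4$. The layer connects all qubits, but it conserves the parity of the Pauli weight. For $\rho=(|000\rangle\langle000|+|111\rangle\langle111|)/2$ and $H=Z_1$ the variance vanishes at every depth, whereas a global 2-design gives $1/21$. Connectivity alone therefore does not determine the limit.

We will show that noise, connectivity, periodicity and parity are the only features that matter for the block structure.

## III. General quantum channels

Write $\tau=\mathrm{Tr}/d$, $\|O\|^2=\tau(O^\dagger O)$ and $\Lambda=\mathcal E^\dagger$. The *support* of a Pauli string is the set of sites on which it is non-trivial. Its *weight* is the number of qubits on which it is non-trivial. Let $\mathcal P_\kappa$ be the set of strings with support $\kappa$, and $d_\kappa=|\mathcal P_\kappa|$. We write $m$ for $\{m\}$. The locality transfer matrix (LTM) is

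$$T_{\kappa\lambda}=\frac1{d_\lambda}\sum_{P\in\mathcal P_\lambda}\sum_{Q\in\mathcal P_\kappa}\tau\big(Q\Lambda(P)\big)^2 .$$

In this normalization, Proposition IV.1 of Ref. [1] states that

$$\mathbb V^L_{\rho,H}=\sum_{\kappa,\lambda}r_\kappa\,(T^L)_{\kappa\lambda}\,h_\lambda,\qquad r_\kappa=\frac1{d_\kappa}\sum_{P\in\mathcal P_\kappa}\mathrm{Tr}[\rho P]^2,\qquad h_\lambda=\sum_{P\in\mathcal P_\lambda}\tau(HP)^2. \tag{1}$$

Note that $0\le r_\kappa\le1$ and $\sum_\lambda h_\lambda=\|H\|^2\le\|H\|_\infty^2$.

The columns of $T$ sum to at most one. We regard $T_{\kappa\lambda}$ as the probability of a step $\lambda\to\kappa$ of a Markov chain $X_t$ on sets of sites, which is *killed* with the remaining probability. The empty set is absorbing, and reaching it is different from being killed.

**Definition III.1 (Influence graph).** Let $p_m(Q)$ be the average of $\tau(Q\Lambda(P))^2$ over $P\in\mathcal P_m$, and set

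$$I_{mj}=\sum_{Q:\ j\in\operatorname{supp}Q}p_m(Q),\qquad \varepsilon_m=1-\sum_Qp_m(Q),\qquad o_m=\sum_{Q\text{ of even weight}}p_m(Q).$$

The graph $G$ has the sites as vertices, with an arrow $m\to j$ if $I_{mj}>0$ (loops are allowed). A site is *noisy* if $\varepsilon_m>0$ and *even* if $o_m>0$. For $\eta>0$, the graph $G_\eta$ is defined in the same way with "$>0$" replaced by "$\ge\eta$" in all three places.

We recall a standard fact [22]. A strongly connected graph of period $p$ splits into $p$ cyclic classes, and every arrow leads from one class to the next. Two vertices lie in the same class exactly when they are the ends of two walks of equal length from a common vertex.

## IV. Results

Throughout, $c$ and $K$ denote positive universal constants, whose values may change between occurrences.

### A. Structure of the channel

Let $N$ be the set of sites from which no noisy site can be reached in $G$, counting walks of length zero.

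**Proposition IV.1 (Factorization).** *For every channel the following hold.*

(a) *$\mathcal E=\mathcal W\otimes\mathcal F$, where $\mathcal W$ is a unitary channel on $N$ and $\mathcal F$ is a channel on $N^c$.*

(b) *$N$ is a union of strongly connected components of $G$, with no arrows between them. Call their cyclic classes **clusters**, and let $\sigma$ send each cluster to the next. Then $\Lambda$ maps the operators on a cluster $C$ isomorphically onto those on $\sigma C$.*

(c) *If a component of $N$ has no even site, then its sites are single qubits and $\Lambda$ conserves the parity of the weight on it. We call its clusters **parity clusters**.*

The proof is in Appendix C.

Two subsets of $N$ lie in the same **sector** if they meet the same clusters, and their intersections with each parity cluster have sizes of equal parity. For a sector $z$, let $d_z=\sum_{\kappa\in z}d_\kappa$. This is a product over the clusters that are met, where a cluster of $k$ qubits contributes

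$$4^k-1,\qquad \tfrac12\big(4^k-(-2)^k\big),\qquad\text{or}\qquad \tfrac12\big(4^k+(-2)^k\big)-1. \tag{2}$$

The three cases are a non-parity cluster, an odd intersection and a non-empty even intersection. The map $\sigma$ permutes the sectors and preserves $d_z$.

### B. Deep circuit limit

For $\mu\subseteq N^c$, let $a_\mu$ be the probability that the chain of $\mathcal F$ started at $\mu$ ever reaches $\emptyset$, so that $a_\emptyset=1$. Define a matrix $T^\infty_L$ by

$$(T_L^\infty)_{\kappa,\,\lambda\cup\mu}=a_\mu\,\frac{d_\kappa}{d_z}\qquad\text{for }\lambda\in z,\ \ \kappa\in\sigma^Lz,\ \ \mu\subseteq N^c,$$

with all other entries zero. Substituting it for $T^L$ in Eq. (1) gives

$$\mathbb V^{\infty,L}_{\rho,H}=\sum_z\frac1{d_z}\Bigg(\sum_{\operatorname{supp}P\in\sigma^Lz}\mathrm{Tr}[\rho P]^2\Bigg)\Bigg(\sum_{\lambda\in z}\sum_{\mu\subseteq N^c}a_\mu h_{\lambda\cup\mu}\Bigg). \tag{3}$$

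We measure convergence by $\Delta(L)=\max_\lambda\sum_\kappa|(T^L-T^\infty_L)_{\kappa\lambda}|$.

**Definition IV.1 (Bottleneck).** The bottleneck $\eta_*$ is the largest $\eta\in(0,1]$ such that, in $G_\eta$:

(i) every site outside $N$ can reach a noisy site;

(ii) every component of $N$ is still strongly connected, with the same period;

(iii) every component of $N$ that has an even site in $G$ still has one.

These conditions hold whenever $G_\eta=G$, so $\eta_*$ exists and is positive.

**Theorem IV.1 (Deep circuit variance).** *For every channel, every partition into sites and every $L\ge0$,*

$$\Delta(L)\le8\exp\!\left(-\frac{c\,\eta_*L}{n^7}\right).$$

*Consequently, for every state $\rho$ and traceless observable $H$,*

$$\left|\mathbb V^L_{\rho,H}-\mathbb V^{\infty,L}_{\rho,H}\right|\le8\exp\!\left(-\frac{c\,\eta_*L}{n^7}\right)\frac{\mathrm{Tr}[H^2]}{d}. \tag{4}$$

The proof is in Appendix D. Neither aperiodicity nor averaging over the depth is needed. This also gives the correct form of the periodic case. The exponential rate stated for Cesàro means in Eq. (10) of Ref. [1] cannot hold in general: for a SWAP layer the variance can alternate between two values, and the Cesàro error is then of order $1/L$.

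**Corollary IV.1 (Blocks and absorption).** *For every channel the following hold.*

(a) *The essential blocks of $T$ with unit spectral radius are the $\sigma$-orbits of sectors, and their Perron vectors are proportional to $(d_\kappa)_\kappa$. Hence the Cesàro limit is given by the formula of Corollary IV.1 of Ref. [1], without its assumption of single-qubit noise.*

(b) *The state $\lambda\cup\mu$ is absorbed only into the block of $\lambda$, with a probability $a_\mu$ that depends on neither $\lambda$ nor $\mathcal W$. All $a_\mu$ with $\mu\ne\emptyset$ vanish if and only if $\mathcal E$ is unital.*

(c) *If every cluster has at least $k$ qubits, then $|\mathbb V^{\infty,L}_{\rho,H}-\mathbb V^{\infty,L}_{\mathbb 1/d,H}|\le3\cdot2^{-k}\|H\|^2$. If $N=\emptyset$, the difference is zero.*

The proof is in Appendix A. By (c), an inverse-polynomial dependence of the limit on the input requires an exactly noiseless cluster of $O(\log n)$ qubits. Absorption cannot create such a dependence by coupling clean and noisy qubits. The unital examples in Appendix F of Ref. [1] do not conflict with (b), because their layers are not local 2-designs.

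### C. Lower bound on the convergence depth

**Theorem IV.2 (General lower bound).** *For every channel and every integer $1\le L\le c/(n^2\eta_*)$, there are a site $m$ and a family $\mathcal A$ of non-empty sets such that*

$$\Big|\sum_{\kappa\in\mathcal A}(T^L-T_L^\infty)_{\kappa m}\Big|\ge\frac14 .$$

The proof is in Appendix E. Let $L_{\rm mix}$ be the least $L\ge1$ with $\Delta(L)<1/4$. The two theorems give

$$\frac{c}{n^2\eta_*}\le L_{\rm mix}\le\frac{Kn^7}{\eta_*}. \tag{5}$$

Thus the LTMs of a family of channels converge at polynomial depth if and only if the bottleneck is at least inverse polynomial.

The lower bound concerns the LTM and not the absolute error in Eq. (4), since a variance can be exponentially small before it has converged. It is visible in the variance as a relative error. Take $H\in\mathcal P_m$ and $\rho=(\mathbb 1+d^{-2}\sum_{\operatorname{supp}P\in\mathcal A}P)/d$. Then $\mathbb V^L_{\rho,H}-\mathbb V^L_{\mathbb 1/d,H}$ lies in $[0,d^{-4}]$ and misses its deep-circuit value by at least a quarter of this range.

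## V. Discussion

The LTM has $2^M$ rows, but its recurrent blocks, their periods and their Perron vectors are fixed by $M^2+2M$ numbers. The same numbers fix its convergence depth up to polynomial factors. A general Markov chain of this size can relax exponentially slowly even when all its non-zero transition probabilities are large. Equation (5) shows that the chain of a quantum channel has no bottleneck that is hidden from single-site operators.

Three limitations remain. The coefficients $a_\mu$ describe the stationary regime of $\mathcal F$ and are not expressed through the graph, although Theorem IV.1 bounds the depth needed to approximate them. The powers of $n$ in Eq. (5) are not optimized, and the shift example shows only that the upper bound needs at least one factor of $n$. Finally, as in the main theorem of Ref. [1], the channel is the same in every layer.

## Appendix A: Limiting cases and consequences

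*Proof of Corollary IV.1.* By Theorem IV.1, the recurrent classes of the chain and their stationary distributions can be read from $T_L^\infty$. This gives (a) and the first statement of (b).

The entry $T_{\emptyset\mu}$ is the average of $\tau(P\mathcal E(\mathbb 1))^2$ over $\mathcal P_\mu$. It vanishes for all $\mu\neq\emptyset$ exactly when $\mathcal E$ is unital, which completes (b).

For (c), the sector $\{\emptyset\}$ contributes the same amount for every input, and the other sectors contribute nothing for $\mathbb 1/d$. On a set of sites of dimension $D$ we have $\sum_P\mathrm{Tr}[\rho P]^2\le D$. Each non-zero number in Eq. (2) is at least $\max(2^k,4^k/3)$. Hence, for $z\ne\{\emptyset\}$, the first bracket in Eq. (3) is at most $3\cdot2^{-k}d_z$. ∎

*One noisy qubit.* Suppose the sites are qubits. Let $\mathcal E$ be any unitary whose graph $G_\eta$ is strongly connected, followed by any channel on the first qubit with $\varepsilon_1\ge\eta$. The arrows leaving the other qubits are those of the unitary, so $N=\emptyset$ and $\eta_*\ge\eta$. The variance therefore loses its dependence on the input at rate at least $c\eta/n^7$. If the noise is unital, it decays to zero at that rate.

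*Noise on every site.* If $\varepsilon_m\ge\varepsilon>0$ for all $m$, Lemma B.1 shows that every non-empty set is killed with probability at least $2\varepsilon/3$ per step. Then $\Delta(L)\le2(1-2\varepsilon/3)^L$, however correlated the noise is.

## Appendix B: Single-site bounds

Let $\mathcal B(S)$ be the algebra of operators supported in $S$. The orthogonal projection $\mathsf E_S$ onto it is unital and completely positive. Put $\chi(P,Q)=1$ for commuting strings and $-1$ otherwise.

A *defect* is a function $\delta(P)=\sum_Qq_Q(1-\chi(P,Q))$ with $q_Q\ge0$. We write $\delta(\lambda)$ for its average over $\mathcal P_\lambda$.

**Lemma B.1.** *Every defect satisfies*

$$\tfrac23\max_{m\in\lambda}\delta(m)\le\delta(\lambda)\le\sum_{m\in\lambda}\delta(m).$$

*The following are defects:*

(a) *$1-\|\Psi(P)\|^2$, for any unital completely positive map $\Psi$;*

(b) *the squared norm of the part of $\Psi(P)$ whose weight has parity opposite to that of $P$, for any $*$-automorphism $\Psi$.*

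*Proof.* The average of $1-\chi(P,Q)$ over $P\in\mathcal P_\lambda$ is

$$1-\prod_{m\in\lambda\cap\operatorname{supp}Q}\frac{-1}{|\mathcal P_m|}.$$

This is $0$ if there is no factor, lies in $(1,4/3]$ if there is one, and lies in $[8/9,10/9]$ otherwise. Both inequalities follow term by term.

If $\Theta=\sum_aA_a\cdot A_a^\dagger$, then $\tau(P\Theta(P))=\sum_{a,Q}|\tau(QA_a)|^2\chi(P,Q)$. So $1-\tau(P\Theta(P))$ is a defect whenever $\tau(\Theta(\mathbb 1))=1$. For (a), take $\Theta=\Psi^\dagger\Psi$.

For (b), let $\mathcal R(O)=Y^{\otimes n}O^{T}Y^{\otimes n}$. This map reverses products and multiplies a string of weight $w$ by $(-1)^w$. Then $\Theta=\mathcal R\Psi^{-1}\mathcal R\Psi$ is a $*$-automorphism, and $1-\tau(P\Theta(P))$ is twice the quantity in (b). ∎

Taking $\Psi=\mathsf E_S\Lambda$ shows that the lemma applies to the one-step probability of being killed or landing outside the subsets of $S$.

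**Lemma B.2.** *If site $m$ has at least two qubits and $\Lambda$ is a $*$-homomorphism on $\mathcal B(m)$, then $o_m\ge1/9$.*

*Proof.* Choose distinct commuting $P_1,P_2\in\mathcal P_m$ uniformly, and let $P_3=\pm P_1P_2$. Each $P_i$ is uniform in $\mathcal P_m$. Let $e_i$ be the norm of the even part of the unitary $A_i=\Lambda(P_i)$, so that $\|\mathcal RA_i+A_i\|=2e_i$.

The operator $\mathcal R(A_1A_2)=\mathcal R(A_2)\mathcal R(A_1)$ is within $2e_1+2e_2$ of $A_2A_1=A_1A_2$. Hence the odd part of $A_3$ has norm at most $e_1+e_2$, and $1\le e_1+e_2+e_3$. Averaging gives $1\le3\sqrt{o_m}$. ∎

## Appendix C: Proof of Proposition IV.1

We use Choi's multiplicative domain theorem [23]. If $\Psi$ is unital and completely positive, $A$ is Hermitian and $\Psi(A^2)=\Psi(A)^2$, then $\Psi(AO)=\Psi(A)\Psi(O)$ and $\Psi(OA)=\Psi(O)\Psi(A)$ for all $O$.

Let $S\subseteq N$ be a set that no arrow leaves, and let $P$ be a single-site string in $S$. Then $\Lambda(P)$ is a Hermitian contraction in $\mathcal B(S)$ with $\|\Lambda(P)\|=1$, so $\Lambda(P)^2=\mathbb 1$. By Choi's theorem, $\Lambda$ restricts to a unital $*$-endomorphism of the matrix algebra $\mathcal B(S)$, hence to an automorphism. By the same theorem, $\Lambda(\mathcal B(S^c))$ commutes with $\mathcal B(S)$ and $\Lambda$ factorizes across $S$ and $S^c$. In particular, no arrow enters $S$.

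Taking $S=N$ gives (a).

For an arrow $m\to j$ in $N$, take $S$ to be the set reachable from $j$. No arrow enters $S$, so $m\in S$. Thus every arrow in $N$ lies inside a strongly connected component. Every site of $N$ has an outgoing arrow, since $\Lambda(P)$ is a traceless unitary. Now $\Lambda$ embeds $\mathcal B(C)$ in $\mathcal B(\sigma C)$ for each cluster. Going around the cycle shows that the dimensions are equal, which proves (b).

In a component with no even site, all sites are qubits by Lemma B.2. The defect of Lemma B.1(b) equals $o_m=0$ on each of its sites, so it vanishes on all their subsets. This proves (c). ∎

## Appendix D: Proof of Theorem IV.1

By Proposition IV.1, $T$ is the tensor product of the LTMs of $\mathcal W$ and $\mathcal F$, and $T^\infty_L$ factorizes accordingly. All these matrices have column sums at most one, so

$$\Delta(L)\le\Delta_{\mathcal W}(L)+\Delta_{\mathcal F}(L). \tag{D1}$$

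Each factor has at most $n$ qubits, and we treat it as the whole system.

### 1. Preliminaries on unitary layers

In this subsection $\Lambda$ is any $*$-automorphism and $\eta\in(0,1]$. A real function $f$ on sets of sites is also regarded as a function on strings, with $f(P)=f(\operatorname{supp}P)$ and $\|f\|^2=\sum_Pf(P)^2$. Define

$$\mathcal Tf(\lambda)=\mathbb E_\lambda f(X_1),\qquad\mathcal D(f)=\|f\|^2-\|\mathcal T^Mf\|^2 .$$

For a string $Q$, the *transvection* $\pi_Q$ fixes the strings that commute with $Q$ and sends every other string $P$ to the string proportional to $QP$. It preserves $\chi$, and $\pi_{\pi_QP}=\pi_Q\pi_P\pi_Q$. Fix $f$ and put

$$\nu(Q)=\|f\circ\pi_Q-f\|,\qquad\omega(Q)^2=\sum_{P:\ \chi(P,Q)=-1}f(P)^2 .$$

Local Clifford unitaries act transitively on each $\mathcal P_\kappa$, so $\nu$ and $\omega$ depend only on the support. The function $\nu$ vanishes on single-site strings, and $\omega^2$ is a defect. The triangle inequality gives

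$$\nu(\pi_QP)\le\nu(P)+2\nu(Q),\qquad\omega(\pi_QP)\le\omega(P)+\nu(Q). \tag{D2}$$

Let $\mathcal C_0,\mathcal C_1,\dots$ be conjugations by independent uniform products of single-site Clifford unitaries. Set $\Lambda_0=\mathcal C_0$ and $\Lambda_{t+1}=\Lambda_t\circ\Lambda\circ\mathcal C_{t+1}$. Twirling removes the cross terms between distinct strings and randomizes a string within its support. Hence, for $P\in\mathcal P_\lambda$ and $Q\in\mathcal P_\kappa$,

$$\mathbb E\big[\tau(Q\Lambda_t(P))\,\tau(Q\Lambda_t(P'))\big]=\delta_{PP'}\,(T^t)_{\kappa\lambda}/d_\kappa. \tag{D3}$$

For a set $\Omega$ of sites, $\mathbf 1_\Omega$ denotes the indicator of the sets that meet $\Omega$.

**Lemma D.1.** *For $0\le t\le M$, every site $m$ and every $b\in\Omega$,*

$$\mathbb E_m\,\nu(X_t)^2\le4\mathcal D(f),\qquad\mathbb E_b\,\omega(X_t)^2\le\|\mathbf 1_\Omega\mathcal T^tf\|^2+\mathcal D(f).$$

*Proof.* Let $\hat f=\sum_Pf(P)P\otimes P$ and $v=(\Lambda_t^{-1})^{\otimes2}\hat f$. Both have normalized Hilbert–Schmidt norm $\|f\|$. By Eq. (D3), $\mathbb Ev=\widehat{\mathcal T^tf}$. So $\mathcal T$ is a contraction, and $\mathbb E\|v-\mathbb Ev\|^2\le\mathcal D(f)$.

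For $O=\sum_Qx_QQ$ with real coefficients, expanding in strings gives

$$\big\|[O\otimes\mathbb 1+\mathbb 1\otimes O,\hat f]\big\|^2=4\sum_Qx_Q^2\nu(Q)^2,\qquad\big\|[O\otimes\mathbb 1,\hat f]\big\|^2=4\sum_Qx_Q^2\omega(Q)^2. \tag{D4}$$

Indeed, $Q$ produces only terms $P'\otimes P$ with $P'P\propto Q$, so different $Q$ give orthogonal terms. In the first commutator, a pair $P$, $P'=iQP$ anticommuting with $Q$ contributes $-2ix_Q(f(P)-f(P'))(P'\otimes P+P\otimes P')$.

Take $P\in\mathcal P_m$ and $O=\Lambda_t(P)$. By Eqs. (D3) and (D4),

$$4\,\mathbb E_m\nu(X_t)^2=\mathbb E\big\|[P\otimes\mathbb 1+\mathbb 1\otimes P,v]\big\|^2 .$$

The commutator with $\mathbb Ev$ vanishes, by Eq. (D4) applied to $\mathcal T^tf$. So the right side is at most $16\mathcal D(f)$.

Similarly, $4\,\mathbb E_b\omega(X_t)^2=\mathbb E\|[P\otimes\mathbb 1,v]\|^2$ for $P\in\mathcal P_b$. The mean of $v$ contributes at most $4\|\mathbf 1_\Omega\mathcal T^tf\|^2$, the fluctuation contributes at most $4\mathcal D(f)$, and the cross term averages to zero. ∎

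Set

$$\xi^2=2000\,n^2\,\mathcal D(f)/\eta .$$

A *link* is a set $\kappa$ with $\nu(\kappa)\le\xi$ and $\mathbb P_m(X_t=\kappa)>0$ for some site $m$ and some $1\le t\le M$. A *part* is a connected component of the hypergraph of links. Isolated sites count as parts.

**Lemma D.2.** *Let $S$ be a part. There are sets $S_0=S,S_1,\dots,S_M$ such that, for every arrow $m\to j$ of $G_\eta$ and $0\le t<M$,*

$$m\in S_{t+1}\iff j\in S_t. \tag{D5}$$

*Moreover, if $G_\eta$ has a walk of length $t\le M$ from $b$ to a site of $S$, then $\mathbb P_b(X_t\cap S\neq\emptyset)\ge1/4$.*

*Proof.* Fix a realization of the $\Lambda_t$. For $P\in\mathcal P_m$, write $\Lambda_t(P)=A_P+B_P+R_P$ with $A_P=\mathsf E_S\Lambda_t(P)$ and $B_P=\mathsf E_{S^c}\Lambda_t(P)$. These two operators are traceless contractions. The remainder $R_P$ is the *crossing part*, made of strings that meet both $S$ and $S^c$. Let $x_t(m)$, $y_t(m)$ and $w_t(m)$ be the averages of the three squared norms over $P$. They sum to one.

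We claim that $\min(x,y)\le32w$. For $P,P'\in\mathcal P_m$, the operator $\Lambda_t(PP')$ is within $\|R_P\|+2\|R_{P'}\|$ of $(A_P+B_P)(A_{P'}+B_{P'})$. Comparing crossing parts gives

$$\|A_PB_{P'}+A_{P'}B_P\|\le\|R_P\|+2\|R_{P'}\|+\|R_{PP'}\|,$$

where $R_{\mathbb 1}=0$. For independent uniform $P,P'$, the mean square of the right side is at most $16w$. That of the left side is $2xy+2\,\mathrm{avg}\,\tau(A_PA_{P'})\tau(B_PB_{P'})$. The last average is non-negative, being proportional to the trace of a product of two Gram matrices. Hence $xy\le8w$. If $w\le1/2$, then $\max(x,y)\ge1/4$ and the claim follows. If $w>1/2$, it is trivial.

Put $S_t=\{m:x_t(m)\ge y_t(m)\}$, so that $S_0=S$. The claim gives $1-x_t(m)\le33w_t(m)$ on $S_t$, and $1-y_t(m)\le33w_t(m)$ off $S_t$.

A string that is non-trivial on site $j$ anticommutes with a fraction between $1/2$ and $2/3$ of $\mathcal P_j$. Therefore

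$$2I_{mj}\le\operatorname*{avg}_{P\in\mathcal P_m,\,Q\in\mathcal P_j}\|[\Lambda(P),Q]\|^2\le\tfrac83I_{mj}. \tag{D6}$$

The middle term equals the average of $\|[\Lambda_{t+1}(P),\Lambda_t(Q)]\|^2$. For contractions $O,O'$ we have

$$\|[O,O']\|\le2\|O-\mathsf E_SO\|+2\|O'-\mathsf E_{S^c}O'\|.$$

So if Eq. (D5) fails for $m,j,t$, then $I_{mj}\le132\,(w_{t+1}(m)+w_t(j))$. Since $w_0=0$, Eq. (D5) holds for all arrows of $G_\eta$ whenever

$$\sum_{t=1}^M\sum_mw_t(m)<\eta/132. \tag{D7}$$

Now $\mathbb E\,w_t(m)$ is the probability that $X_t$, started at $m$, meets both $S$ and $S^c$. No link meets both, so this event forces $\nu(X_t)>\xi$. By Lemma D.1 and Markov's inequality, its probability is at most $\eta/(500n^2)$; it is zero if $\mathcal D(f)=0$. Hence Eq. (D7) holds with probability at least $1/2$, which proves the first statement.

On the event (D7), a walk of length $t$ from $b$ into $S$ gives $b\in S_t$, and so $y_t(b)\le1/2$. Thus $\mathbb P_b(X_t\cap S\ne\emptyset)=\mathbb E[1-y_t(b)]\ge1/4$. ∎

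**Lemma D.3.** *Let $S$ be a part with $k$ qubits. Any string of odd weight on $S$ can be carried to any other by transvections $\pi_{Q_i}$ of total cost $\sum_i\nu(Q_i)\le36k\xi$.*

*Proof.* For a set $J$ of qubits, write $\nu(J)$ for the value of $\nu$ on strings that are non-trivial exactly on $J$. Such strings are related by single-qubit transvections, which cost nothing.

Let $J_0\subseteq J\cap J'$ have odd size. Choose strings on $J$ and $J'$ that differ on $J_0$ and agree on the rest of $J\cap J'$. They anticommute, so Eq. (D2) gives

$$\nu\big((J\triangle J')\cup J_0\big)\le\nu(J)+2\nu(J'). \tag{D8}$$

Call two qubits of $S$ adjacent if they belong to a common site or link. This graph is connected. Consider a path $u,v,w$ of distinct qubits, with $u,v\in J$ and $v,w\in J'$, where $\nu(J),\nu(J')\le\xi$. One of the sets $J$, $J'$, $(J\triangle J')\cup\{v\}$ contains all three qubits, and it has $\nu\le3\xi$. Applying Eq. (D8) to two copies of that set gives $\nu(\{u,v,w\})\le9\xi$.

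The *pattern* of a string on this triple is the set of its non-trivial qubits there. Any non-empty pattern can be changed to any other non-empty pattern of the same parity, at cost at most $18\xi$ and without affecting other qubits. If the two patterns intersect, choose the new string on the triple to differ from the old one at exactly one common qubit. The two anticommute and their product has weight one or three, so one transvection suffices. Disjoint patterns are two singletons, and we pass through the full triple.

For $k\ge3$, fix a spanning tree. While at least four vertices remain, take a leaf $u$ and a path $u,v,w$ in the remaining tree. If the string is non-trivial on $u$, change its pattern to $\{v\}$ or $\{v,w\}$ according to parity. Then delete $u$. On the last three vertices, change the pattern to a fixed singleton. Every odd string reaches the same singleton at cost at most $18k\xi$, which proves the lemma for $k\ge3$.

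For $k=2$, use $X_1\to Y_1Z_2\to Y_2$, at cost at most $2\xi$. The case $k=1$ is trivial. ∎

We also need a character sum. For a non-identity string $P$ on $k$ qubits,

$$\sum_{Q\text{ of odd weight}}\chi(P,Q)=\pm2^{k-1}. \tag{D9}$$

To see this, insert $(1-(-1)^{\text{weight}})/2$ and sum qubit by qubit. The first term vanishes, and each qubit contributes $\pm2$ to the second.

### 2. The unitary factor

Let $\Lambda=\mathcal W^\dagger$ and $\eta=\eta_*$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on sectors. We prove that

$$\|f-\Pi f\|^2\le Kn^4\,\mathcal D(f)/\eta. \tag{D10}$$

*Step 1: the parts are the clusters.* A chain started at one site lies in a single cluster at each time, so each part $S$ lies in a cluster.

Let $U_k$ be the space of real functions $g_0$ on the sites that extend to a sequence $g_0,\dots,g_k$ with $g_{t+1}(m)=g_t(j)$ for all arrows $m\to j$ of $G_\eta$. Every site has an outgoing arrow, so $g_1=Ag_0$ for a fixed linear map $A$. Then $U_{k+1}=\{g\in U_1:Ag\in U_k\}$. This decreasing sequence of spaces is constant after its first repetition, and $\dim U_0=M$. Hence $U_M=U_k$ for all $k\ge M$.

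By Lemma D.2, the indicator of $S$ lies in $U_M$. It therefore takes the same value at the ends of any two walks of equal length from a common site. By condition (ii), it is constant on clusters.

A parity cluster cannot have exactly two qubits, since the link joining them would have even size.

*Step 2: a non-parity cluster $C$ contains a non-empty even set $J$ of qubits with $\nu(J)\le\xi$.* If $C$ has a site with several qubits, take two of them.

Otherwise, let $t\ge1$ be least such that $\sigma^{-t}C$ contains a site $m$ with $o_m\ge\eta/9$. Condition (iii) gives $t\le M$. The cluster $C'=\sigma^{-(t-1)}C$ consists of single qubits, by assumption if $t=1$ and by Lemma B.2 otherwise. For $\lambda\subseteq C'$, let $e(\lambda)$ be the probability, starting from $\lambda$, that $|X_{t-1}|$ and $|\lambda|$ have different parities. Lemma B.1(b), applied to $\Lambda_{t-1}$ and averaged, gives $e(\lambda)\le\sum_{j\in C'}e(j)$.

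If this sum exceeds $1/2$, then for some site $j\in C'$ the set $X_{t-1}\subseteq C$ is even with probability at least $1/(2n)$. If not, the chain started at $m$ is even at time $t$ with probability at least $o_m/2\ge\eta/18$. In both cases, Lemma D.1 yields a non-empty even $J\subseteq C$ with $\nu(J)^2\le72n\mathcal D(f)/\eta\le\xi^2$.

*Step 3: a bound on $\nu$.* Let $C$ have $k$ qubits. Lemma D.3 and Eq. (D2) give $\nu\le72k\xi$ on its odd strings.

Two intersecting even sets carry anticommuting strings with an odd product, so their values of $\nu$ differ by at most $144k\xi$. Two disjoint non-empty even sets both intersect a common pair of qubits. With Step 2, this gives $\nu\le300k\xi$ on all strings of a non-parity cluster.

*Step 4: averaging over a cluster.* Put $D=2^k$. Split the non-identity strings on $C$ into one class, or into the odd and even classes if $C$ is a parity cluster. Let $\Pi_C$ average within these classes, keeping the string outside $C$ fixed. If $k=1$, then $\Pi_Cf=f$.

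For $k\ge2$, let $g$ have mean zero on a class $\mathcal O$, and put $s_P=\sum_{P'\in\mathcal O}\chi(P,P')$. By Eq. (D9), $s_P\le D/2$. The matrix $\chi$ is a Hadamard matrix of order $D^2$ and has norm $D$. Therefore

$$\sum_{\substack{P,P'\in\mathcal O\\\chi(P,P')=-1}}\big(g(P)-g(P')\big)^2=\sum_P(|\mathcal O|-s_P)g(P)^2+\langle g,\chi g\rangle\ge\Big(|\mathcal O|-\frac{3D}2\Big)\|g\|^2\ge\frac{D^2}5\|g\|^2 .$$

The last inequality follows from Eq. (2), with $k\ge3$ for parity clusters.

Each pair on the left is related by the transvection of its product. That product is odd when $P$ and $P'$ have equal parity. Apply the inequality to $f-\Pi_Cf$, and sum over the classes and over the strings outside $C$. By Step 3, the left sides add up to at most $D^2(300k\xi)^2$. Thus $\|f-\Pi_Cf\|^2\le5(300k\xi)^2$.

The $\Pi_C$ are commuting orthogonal projections with product $\Pi$. So $\|f-\Pi f\|^2\le\sum_C\|f-\Pi_Cf\|^2\le Kn^2\xi^2$, which is Eq. (D10).

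*Step 5: convergence.* The contraction $\mathcal T$ permutes the indicators of the sectors isometrically, so it commutes with $\Pi$. By Eq. (D10), $\|\mathcal T^M(1-\Pi)\|^2\le1-c\eta/n^4$.

Now $\Delta_{\mathcal W}(L)$ is the norm of $\mathcal T^L(1-\Pi)$ with respect to the supremum norm. Since $\|f\|_\infty\le\|f\|\le d\|f\|_\infty$,

$$\Delta_{\mathcal W}(L)\le d\,(1-c\eta/n^4)^{\lfloor L/M\rfloor/2}.$$

This is at most $1/2$ at $L_0=\lceil Kn^6/\eta\rceil$. The function $\Delta_{\mathcal W}$ is submultiplicative and bounded by $2$, so

$$\Delta_{\mathcal W}(L)\le4\cdot2^{-L/L_0}. \tag{D11}$$

### 3. The noisy factor

For a non-unital channel, $\mathcal T$ need not be a contraction in the norm used above. We therefore compare the chain with that of a unitary layer with weak killing.

**Lemma D.4.** *Let $\alpha$ be a $*$-automorphism for which every site reaches a set $\Omega$ along arrows of weight at least $\eta/4$. Kill its chain with probability at least $s=\eta/n^3$ at each step taken from a set that meets $\Omega$. Then, from any non-empty set, the chain survives $L_1=\lceil Kn^6/\eta\rceil$ steps with probability at most $1/4$.*

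*Proof.* We apply Subsection 1 to $\alpha^{-1}$, with threshold $3\eta/16$. Its operator $\mathcal T$ is the adjoint of the operator $\mathcal T_\alpha$ of $\alpha$. By Eq. (D6), $I_{jm}(\alpha^{-1})\ge\frac34I_{mj}(\alpha)$. So every site is reached from $\Omega$, in the graph of $\alpha^{-1}$ at this threshold, by a walk of length less than $M$.

Let $f(\emptyset)=0$, and put $F=\max_{t<M}\|\mathbf 1_\Omega\mathcal T^tf\|^2+\mathcal D(f)$. Consider a part $S$ with $k$ qubits. By Lemmas D.1 and D.2, some $\lambda$ meeting $S$ has $\omega(\lambda)^2\le4F$. By Lemma B.1, some single-qubit string on $S$ has $\omega^2\le6F$. By Lemma D.3 and Eq. (D2), every odd string on $S$ has $\omega^2\le K(F+k^2\xi^2)$.

A string that is non-trivial on $S$ anticommutes with at least a third of the odd strings on $S$. For $k\ge2$ this follows from Eqs. (2) and (D9), and for $k=1$ the fraction is $2/3$. Averaging $\omega^2$ over the odd strings gives $\|\mathbf 1_Sf\|^2\le K(F+k^2\xi^2)$. Summing over the parts,

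$$\|f\|^2\le K\Big(\frac{n^4}\eta\,\mathcal D(f)+n\max_{t<M}\|\mathbf 1_\Omega\mathcal T^tf\|^2\Big). \tag{D12}$$

Let $\mathcal J=1-s\mathbf 1_\Omega$, $f_t=(\mathcal{TJ})^tf$, $\Gamma=(1-\mathcal T^*\mathcal T)^{1/2}$ and $\ell=\|f\|^2-\|f_M\|^2$. Telescoping gives

$$\ell\ge\sum_{t<M}\big(s\|\mathbf 1_\Omega f_t\|^2+\|\Gamma\mathcal Jf_t\|^2\big).$$

For $t<M$, both $f_t$ and $\mathcal Jf_t$ are within $s\sum_{u<M}\|\mathbf 1_\Omega f_u\|\le\sqrt{ns\ell}$ of $\mathcal T^tf$. Hence

$$\mathcal D(f)=\sum_{t<M}\|\Gamma\mathcal T^tf\|^2\le2\ell+2n^2s\ell\le4\ell,\qquad\|\mathbf 1_\Omega\mathcal T^tf\|^2\le4\ell/s .$$

Equation (D12) now gives $\ell\ge c\eta\|f\|^2/n^4$.

So $(\mathcal{TJ})^M$ and its adjoint $(\mathcal J\mathcal T_\alpha)^M$ have squared norm at most $1-c\eta/n^4$ on the invariant subspace $f(\emptyset)=0$. The probability of surviving $L$ steps is at most $(\mathcal J\mathcal T_\alpha)^L$ applied to the indicator of the non-empty sets. It is therefore at most $d(1-c\eta/n^4)^{\lfloor L/M\rfloor/2}$. ∎

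The next lemma approximates a channel by a single unitary. The error on a string depends only on the noise inside its support.

**Lemma D.5.** *For every unital completely positive $\Lambda$ there is a $*$-automorphism $\alpha$ such that, for all strings $P\neq\mathbb 1$,*

$$\|\Lambda(P)-\alpha(P)\|^2\le K_0\,n\max_{m\in\operatorname{supp}P}\varepsilon_m,\qquad K_0=57600 .$$

*Proof.* Define the distance between two maps on $\mathcal B(S)$ as the supremum of $\|\Psi(O)-\Psi'(O)\|$ over $\|O\|_\infty\le1$. Below, "homomorphism" means a unital $*$-homomorphism from $\mathcal B(S)$ to the full algebra.

*(a) If the average of $1-\|\Lambda(P)\|^2$ over all strings on $S$ is $\epsilon$, then $\Lambda|_{\mathcal B(S)}$ is within $3\sqrt\epsilon$ of a homomorphism.*

Let $D$ be the dimension of $S$ and $q=d/D$. Write $\Lambda(O)=\sum_aA_a^\dagger OA_a$ on $\mathcal B(S)$, with $A_a:\mathbb C^d\to\mathbb C^D$. Choose the Kraus operators so that $\mathrm{Tr}[A_a^\dagger A_b]=Dx_a\delta_{ab}$ with $x_1\ge x_2\ge\cdots$. Each $A_a$ is a contraction of rank at most $D$, so $x_a\le1$. Also $\sum_ax_a=q$. Averaging over strings gives $\sum_ax_a^2=q(1-\epsilon)$. Since the weights $x_a\in[0,1]$ sum to $q$,

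$$\sum_{a\le q}x_a\ge\sum_ax_a^2=q(1-\epsilon).$$

Let $V=\sum_aA_a\otimes|a\rangle$, which is an isometry. Its truncation $V'=\sum_{a\le q}A_a\otimes|a\rangle$ is a $d\times d$ contraction, with polar decomposition $V'=W|V'|$ for a unitary $W$. Then

$$\tau(W^\dagger V)=\tau(|V'|)\ge\tau(|V'|^2)\ge1-\epsilon,$$

so $\|V-W\|^2\le2\epsilon$. Hence $O\mapsto W^\dagger(O\otimes\mathbb 1)W$ is within $2\sqrt{2\epsilon}$ of $\Lambda(O)=V^\dagger(O\otimes\mathbb 1)V$.

*(b) If two homomorphisms $\gamma,\gamma'$ are at distance $e$, then $\gamma'=U\gamma(\cdot)U^\dagger$ for a unitary with $\|U-\mathbb 1\|\le2e$.*

Let $Z$ be the average of $\gamma'(P)\gamma(P)$ over the strings on $S$. Then $\|Z-\mathbb 1\|\le e$ and $\gamma'(O)Z=Z\gamma(O)$. The two representations have the same dimension, so some unitary $U_0$ also intertwines them. Then $U_0^\dagger Z$ lies in the commutant of $\gamma$. Its polar decomposition inside that algebra gives $Z=U|Z|$ with $U$ a unitary intertwiner. A polar factor is a nearest unitary to $Z$, so $\|U-Z\|\le\|\mathbb 1-Z\|\le e$.

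*(c) Gluing the scales.* Let $S_0$ be the set of all sites, and let $S_j=\{m:n\varepsilon_m\le64^{-j}\}$ for $j\ge1$. Fix $j_*\ge1$ with $S_{j_*}=\{m:\varepsilon_m=0\}$. By Lemma B.1 and (a), there are homomorphisms $\gamma_j$ on $\mathcal B(S_j)$ within $3\cdot8^{-j}$ of $\Lambda$. Moreover, $\alpha_{j_*}=\Lambda|_{\mathcal B(S_{j_*})}$ is itself a homomorphism.

Suppose $\alpha_{j+1}$ is within $30\cdot8^{-(j+1)}$ of $\Lambda$. On $\mathcal B(S_{j+1})$ it is then within $6.75\cdot8^{-j}$ of $\gamma_j$. By (b), it is extended by $\alpha_j=U\gamma_j(\cdot)U^\dagger$ for some $U$ with $\|U-\mathbb 1\|\le13.5\cdot8^{-j}$. This extension is within $(3+27)\,8^{-j}$ of $\Lambda$, so the induction continues down to $\alpha=\alpha_0$.

Given $P$, take the largest $j\le j_*$ with $\operatorname{supp}P\subseteq S_j$. If $j=j_*$, the error is zero. Otherwise the squared error is at most $900\cdot64^{-j}$, and some site of the support has $n\varepsilon_m>64^{-(j+1)}$. ∎

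Now let $\Lambda=\mathcal F^\dagger$ and $\eta=\eta_*$. Take $\alpha$ from Lemma D.5, and put $\Omega=\{m:\varepsilon_m\ge\eta/(4K_0n)\}$.

For $m\notin\Omega$, the maps $\Lambda$ and $\alpha$ differ by at most $\sqrt\eta/2$ on $\mathcal P_m$. By the triangle inequality for $\sqrt{I_{mj}}$, each arrow of $G_\eta$ leaving $m$ has weight at least $\eta/4$ for $\alpha$. The noisy sites of $G_\eta$ lie in $\Omega$, so condition (i) shows that Lemma D.4 applies.

Let $T$ and $T'$ be the LTMs of $\Lambda$ and $\alpha$, and let $\delta(\lambda)$ be the killing probability of $T$. Define

$$u(\lambda)=\min\{1,6K_0n\,\delta(\lambda)\},\qquad T''_{\kappa\lambda}=T'_{\kappa\lambda}\big(1-u(\lambda)\big),\qquad\widetilde T_{\kappa\lambda}=\sqrt{T_{\kappa\lambda}T''_{\kappa\lambda}} .$$

If $\lambda$ meets $\Omega$, Lemma B.1 gives $u(\lambda)\ge\eta$. So from any non-empty set, the chain $T''$ survives $L_1$ steps with probability at most $1/4$.

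By Cauchy–Schwarz and Lemmas D.5 and B.1,

$$\sum_\kappa\sqrt{T_{\kappa\lambda}T'_{\kappa\lambda}}\ge\operatorname*{avg}_{P\in\mathcal P_\lambda}\tau\big(\Lambda(P)\alpha(P)\big)\ge1-\tfrac12\big(1+\tfrac32K_0n\big)\delta(\lambda).$$

The left side is also non-negative, so it is at least $1-u(\lambda)$. Column $\lambda$ of $\widetilde T$ therefore sums to at least $(1-u(\lambda))^{3/2}\ge1-2u(\lambda)$.

Cauchy–Schwarz over paths gives $(\widetilde T^t)_{\kappa\lambda}^2\le(T^t)_{\kappa\lambda}(T''^t)_{\kappa\lambda}$. In particular, for $\lambda\ne\emptyset$, column $\lambda$ of $\widetilde T^{L_1}$ sums to at most $1/2$. Adding up the mass lost at each step,

$$\frac12\le2\sum_{t<L_1}\sum_\kappa u(\kappa)(\widetilde T^t)_{\kappa\lambda}\le2\Bigg(\sum_{t<L_1}\sum_\kappa u(\kappa)(T^t)_{\kappa\lambda}\Bigg)^{1/2}\Bigg(\sum_{t<L_1}\sum_\kappa u(\kappa)(T''^t)_{\kappa\lambda}\Bigg)^{1/2}.$$

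The last bracket is the probability that the chain $T''$ is killed within $L_1$ steps, so it is at most one. The first bracket is at most $6K_0n$ times the corresponding probability for $T$. Hence, from every non-empty set, the true chain is killed within $L_1$ steps with probability at least $1/(96K_0n)$.

By the Markov property, it is alive and non-empty at time $L$ with probability at most $(1-1/(96K_0n))^{\lfloor L/L_1\rfloor}$. The same quantity bounds $a_\mu-(T^L)_{\emptyset\mu}\ge0$. Therefore

$$\Delta_{\mathcal F}(L)\le4\exp(-c\eta L/n^7). \tag{D13}$$

Equations (D1), (D11) and (D13) give the bound on $\Delta(L)$. Equation (4) follows from Eq. (1), since $0\le r_\kappa\le1$ and $\sum_\lambda h_\lambda=\mathrm{Tr}[H^2]/d$. ∎

## Appendix E: Proof of Theorem IV.2

Write $\eta=\eta_*$. The hypothesis gives $Ln^2\eta\le c$, and we take $c$ small. Let $G^+$ keep only the arrows and marks of weight strictly greater than $\eta$. It equals $G_{\eta'}$ for some $\eta'>\eta$, so one of conditions (i)–(iii) fails in $G^+$.

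*Condition (i) fails.* Let $S$ be the non-empty set of sites outside $N$ that reach no noisy site in $G^+$. No arrow of $G^+$ leaves $S$. From a single site of $S$, the probability of being killed or leaving $S$ in one step is at most $n\eta$. By Lemma B.1, it is at most $n^2\eta$ from any subset of $S$.

For non-empty $\lambda\subseteq S$, Lemma D.5 gives $T_{\emptyset\lambda}\le K_0n\eta$, because $\alpha(P)$ is traceless. So, starting from any site of $S$, the set $X_L$ is a non-empty subset of $S$ with probability at least $0.9$. The matrix $T^\infty_L$ gives this family mass zero.

*Condition (ii) fails.* Every site of $N$ has an outgoing arrow of weight at least $1/n>\eta$. In a component where (ii) fails, choose a strongly connected component of $G^+$ that no arrow of $G^+$ leaves. Let $S_i$ be its cyclic classes, indexed cyclically.

Each $S_i$ lies in a cluster, since $G^+$ is a subgraph of $G$. If all of them were whole clusters, they would exhaust the original component and give the same period. So some $S_i$ is a proper subset of its cluster.

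By Lemma B.1, a subset of one class moves into the next class except with probability at most $n^2\eta$. Starting from a site of $S_{i-L}$, the set $X_L$ is therefore a non-empty subset of $S_i$ with probability at least $0.9$. If $S_i$ has $k'$ qubits and its cluster has $k>k'$, then $T_L^\infty$ gives this family mass $(4^{k'}-1)/(4^k-1)\le1/4$ for a non-parity cluster. For a parity cluster, where $k\ge3$, it gives mass

$$\frac{4^{k'}-(-2)^{k'}}{4^k-(-2)^k}\le\frac3{10}.$$

*Condition (iii) fails.* Some non-parity component has $o_m\le\eta<1/9$ at every site. Its sites are qubits, by Lemma B.2. Its clusters have $k\ge2$ qubits, since $k=1$ would force all $o_m=0$.

By Lemma B.1, the parity changes with probability at most $n\eta$ per step. Starting from a single site, $|X_L|$ is therefore odd with probability at least $0.9$. The matrix $T^\infty_L$ gives the odd sets mass

$$\frac{4^k-(-2)^k}{2(4^k-1)}\le\frac47 .$$

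In each case the two masses differ by more than $1/4$. ∎
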